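# A Short Proof of Local Convergence for Multivariable Extremum Seeking Control with Input Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Silva, Coutinho, Oliveira, Krstić and Tarbouriech showed that multivariable extremum seeking with input saturation and anti-windup compensation converges locally when its gains satisfy certain linear matrix inequalities. We give a short, self-contained proof of this theorem, with the same decay rate, overshoot constant and residual orders, and with an explicit set of initial conditions. Away from the saturation limits, one dither period is an Euler step of a stable linear system, up to a second-order error. An induction over periods then gives the result, without an averaging theorem, sector condition or change of variables. An example shows that locality is necessary: gains satisfying the inequalities can keep an input saturated forever. The same argument proves the companion theorem on gradient saturation locally, under the extra assumption that the update is not clipped at the optimum. A second example shows that the companion theorem is false without an extra assumption.

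**Keywords:** Extremum seeking control; Actuator saturation; Anti-windup; Multivariable systems; Averaging.

## 1 Introduction

Extremum seeking control (ESC) optimizes an unknown map by adding a periodic signal to its input and correlating the output with that signal. Its stability is usually established by averaging, for one input [7] and for several [2]. When the input is constrained, anti-windup (AW) or penalty terms are added to the update law [11].

Silva et al. [10] design the feedback and AW gains through linear matrix inequalities (LMIs), for a quadratic map whose Hessian lies in a known polytope. Their main theorem [10, Theorem 1] states that, for a small dither amplitude $a$ and a large frequency $\omega$,

$$\|\theta(t)-\theta^*\|\le \kappa e^{-\eta t}\|\theta(0)-\theta^*\|+\mathcal O\Big(a+\frac1\omega\Big),\qquad \limsup_{t\to\infty}|y(t)-Q^*|=\mathcal O\Big(a^2+\frac1{\omega^2}\Big), \tag{1}$$

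where $\kappa$ and $\eta$ come from the LMIs. The result is presented as local [10, Sections 2.6 and 2.8.2], although no neighborhood is specified. Its proof expands the gradient estimate, establishes a sector condition, analyzes a nonlinear average model, and invokes Plotnikov's averaging theorem on an infinite time interval.

For unconstrained ESC, there are proofs that avoid averaging theorems. Yang and Fridman [13] rewrite the loop as a neutral time-delay system, change variables, and apply variation of constants under an a priori bound on the state. The delay-free transformation of [5] is applied to discrete-time ESC in [4]. Closest to our argument is that of Rodrigues et al. [8], who obtain a Lyapunov decrease over one period for a scalar gain. They use a shift of the state, persistence of excitation and Grönwall's inequality, and their region of initial conditions has radius at most of order $a$. These works also pursue other aims, such as numerical frequency bounds, delays and event triggering.

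This paper proves (1) from a one-period estimate and an induction. The state is not transformed, and the induction itself keeps the trajectory away from the saturation limits. The ingredients are classical. The induction is the usual convergence argument for Euler's method [3]. Contraction over successive time intervals underlies the Eckhaus–Sanchez-Palencia averaging theorem [9, Ch. 5] and the stability criterion of Aeyels and Peuteman [1]. Period-to-period recursions for ESC appear in [12]. Our contribution is to reduce the theorem of [10], with its constants, to this elementary argument.

We also show by example that (1) can fail for saturated initial conditions, so that the theorem has no global version. The second theorem of [10], on gradient saturation, turns out to be false as stated, even locally. We give a counterexample and prove a local version under one additional hypothesis.

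**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $X_{(\ell)}$ for row $\ell$ of $X$, and $\star$ for a block determined by symmetry. The mean of a periodic function $g(\tau)$ is $\langle g\rangle$. For a symmetric matrix $P>0$, set

$$\kappa=\sqrt{\lambda_{\max}(P)/\lambda_{\min}(P)},\qquad \|v\|_P=\sqrt{v^\top Pv/\lambda_{\min}(P)},$$

so that $\|v\|\le\|v\|_P\le\kappa\|v\|$.

## 2 Extremum Seeking Control under Actuator Saturation

The measured output is

$$y=Q(\operatorname{sat}(\theta)),\qquad Q(\theta)=Q^*+\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*), \tag{2}$$

where $Q^*\in\mathbb R$, $\theta^*\in\mathbb R^n$ and $H=H^\top$ are unknown. The function $\operatorname{sat}$ clips coordinate $\ell$ to $[-\overline\theta_\ell,\overline\theta_\ell]$.

**Assumption 1.** The point $\theta^*$ belongs to the open box $\Theta=\{\theta:|\theta_\ell|<\overline\theta_\ell,\ \ell=1,\dots,n\}$.

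Let $d>0$ be the distance from $\theta^*$ to the boundary of $\Theta$.

### 2.1 Probing and Demodulation Signals

As functions of the phase $\tau=\omega t$, the dither signals have components

$$S_i(\tau)=a_i\sin(\omega_i'\tau),\qquad M_i(\tau)=\frac2{a_i}\sin(\omega_i'\tau),$$

with $a_i\neq0$. Put $a=(\sum_i a_i^2)^{1/2}$, so that $\|S\|\le a$.

**Assumption 2.** The numbers $\omega_1',\dots,\omega_n'$ are distinct positive rationals.

The further non-resonance conditions of [10] are not needed. Let $T$ be a common period of the $S_i$. The following identity is standard [2, 13].

**Lemma 1.** *Under Assumption 2, $\langle M\,Q(\theta^*+x+S)\rangle=Hx$ for every $x\in\mathbb R^n$.*

**Proof.** As a function of $\tau$, $Q(\theta^*+x+S)$ is the sum of $S^\top Hx$ and an even function. Since $M$ is odd, the even function contributes nothing. Orthogonality of the sines gives $\langle MS^\top\rangle=I$. ∎

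### 2.2 Closed-Loop System with Anti-Windup

With $\psi(\theta)=\theta-\operatorname{sat}(\theta)$, the controller is

$$\theta=\hat\theta+S(\omega t),\qquad \dot{\hat\theta}=KM(\omega t)y-K_{\rm aw}\psi(\theta).$$

The error $x=\hat\theta-\theta^*$ therefore obeys $\dot x=f(\omega t,x)$, where

$$f(\tau,x)=KM(\tau)\,Q\big(\operatorname{sat}(\theta^*+x+S(\tau))\big)-K_{\rm aw}\psi\big(\theta^*+x+S(\tau)\big). \tag{3}$$

We write

$$\bar f(x)=\langle f(\cdot,x)\rangle,\qquad h=T/\omega,\qquad x_k=x(kh).$$

Since $S(kT)=0$, we have $x_k=\theta(kh)-\theta^*$.

### 2.3 Polytopic Hessian and Design Condition

**Assumption 3.** The Hessian $H$ is a convex combination of known matrices $H_1,\dots,H_N$.

For a given $\eta>0$, the design in [10] asks for a symmetric $P>0$, a diagonal $\Lambda>0$, and matrices $Z,Z_{\rm aw}$ with

$$\begin{bmatrix}ZH_i+H_iZ^\top+2\eta P&\star\\ \Lambda-Z_{\rm aw}^\top-H_iZ^\top&-2\Lambda\end{bmatrix}<0,\qquad i=1,\dots,N. \tag{4}$$

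The gains are $K=P^{-1}Z$ and $K_{\rm aw}=P^{-1}Z_{\rm aw}$. A convex combination of the upper left blocks shows that $A=KH$ satisfies

$$PA+A^\top P+2\eta P<0. \tag{5}$$

This is the only consequence of (4) that we use.

### 2.4 Stability Analysis

#### 2.4.1 Tracking of the Linear System

In the next two lemmas, $f(\tau,x)$ is any continuous field that is $T$-periodic in $\tau$ and locally Lipschitz in $x$, uniformly in $\tau$. The field (3) is of this kind.

**Lemma 2.** *Let $\mathcal B\subset\mathbb R^n$ be bounded. In the norm $\|\cdot\|_P$, let $L$ be both a bound and a Lipschitz constant for $f(\tau,\cdot)$ on the points within distance $1$ of $\mathcal B$. If $Lh<1$ and $x_k\in\mathcal B$, then the solution of $\dot x=f(\omega t,x)$ exists for $kh\le t\le(k+1)h$, and*

$$\|x(t)-x_k\|_P\le Lh,\qquad \|x_{k+1}-x_k-h\bar f(x_k)\|_P\le\tfrac12L^2h^2. \tag{6}$$

**Proof.** Within distance $1$ of $x_k$ the speed is at most $L$, so the solution cannot cover that distance in time $h$. Hence it exists on the interval, and $\|x(t)-x_k\|_P\le L(t-kh)$. The second estimate follows from

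$$x_{k+1}-x_k-h\bar f(x_k)=\int_{kh}^{(k+1)h}\big[f(\omega t,x(t))-f(\omega t,x_k)\big]\,dt,$$

because the integrand has norm at most $L^2(t-kh)$. ∎

**Lemma 3.** *Let $A$ satisfy (5), let $\bar f(x)=Ax$ on a bounded set $\mathcal B$, and let $\delta>0$. There are $C,\omega^*>0$ with the following property. If $\omega\ge\omega^*$ and the closed Euclidean ball of radius $\delta$ about $z(t)=e^{At}x(0)$ lies in $\mathcal B$ for all $t\ge0$, then*

$$\|x(t)-z(t)\|\le C/\omega\qquad\text{for all }t\ge0.$$

*Moreover, $\|e^{At}\|\le\kappa e^{-\eta t}$ for all $t\geq 0$.*

**Proof.** By (5), the matrix

$$(I+hA)^\top P(I+hA)-(1-\eta h)^2P=h(PA+A^\top P+2\eta P)+\mathcal O(h^2)$$

is negative definite for small $h>0$. For such $h$,

$$\|(I+hA)v\|_P\le(1-\eta h)\|v\|_P\qquad\text{for all }v. \tag{7}$$

Since $e^{At}=\lim_{m\to\infty}(I+tA/m)^m$, the last assertion follows.

Choose $L$ so that Lemma 2 applies both to $f$ and to the field $x\mapsto Ax$. Take $h$ so small that (7) holds, $Lh<1$ and $L^2h/\eta\le\delta$. With $z_k=z(kh)$, we claim that

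$$\|x_k-z_k\|_P\le L^2h/\eta\qquad\text{for all }k\ge0.$$

This is clear for $k=0$. If it holds for $k$, then $x_k$ and $z_k$ lie in $\mathcal B$. Applying (6) to both solutions and subtracting gives

$$\|x_{k+1}-z_{k+1}\|_P\le\|(I+hA)(x_k-z_k)\|_P+L^2h^2\le(1-\eta h)\frac{L^2h}{\eta}+L^2h^2=\frac{L^2h}{\eta}.$$

This proves the claim. During one period each solution moves by at most $Lh$, so we may take $C=T(L^2/\eta+2L)$. ∎

#### 2.4.2 Convergence to a Neighborhood of the Extremum

For $0<\delta<d/2$, let $\mathcal D_\delta$ be the set of points $\theta_0$ such that the closed ball of radius $2\delta$ about $\theta^*+e^{KHt}(\theta_0-\theta^*)$ lies in $\Theta$ for all $t\ge0$. This set depends on neither $a$ nor $\omega$. Under (5), the last assertion of Lemma 3 shows that it contains the ball

$$\|\theta_0-\theta^*\|<(d-2\delta)/\kappa.$$

**Theorem 1.** *Let Assumptions 1–3 and the inequalities (4) hold. Fix $0<\delta<d/2$ and amplitudes with $a\le\delta$. There are $C,\omega^*>0$ such that, for all $\omega\ge\omega^*$ and $\theta(0)\in\mathcal D_\delta$, the closed loop (2)–(3) satisfies*

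$$\|\theta(t)-\theta^*\|\le\kappa e^{-\eta t}\|\theta(0)-\theta^*\|+a+\frac C\omega\qquad(t\ge0), \tag{8}$$

$$\limsup_{t\to\infty}|y(t)-Q^*|\le\|H\|\Big(a^2+\frac{C^2}{\omega^2}\Big). \tag{9}$$

**Proof.** Let $\mathcal B=\{x:\theta^*+x+S(\tau)\in\Theta\text{ for all }\tau\}$. On this bounded set the saturation in (3) is inactive, so $\bar f(x)=KHx$ by Lemma 1. Since $\|S\|\le\delta$ and $\theta(0)\in\mathcal D_\delta$, Lemma 3 applies with $A=KH$. It gives

$$\|x(t)\|\le\kappa e^{-\eta t}\|x(0)\|+C/\omega.$$

Now (8) follows from $\theta-\theta^*=x+S$. Clipping does not increase the distance to $\theta^*\in\Theta$, so $|y-Q^*|\le\frac12\|H\|\,\|\theta-\theta^*\|^2$. Together with (8), this gives (9). ∎

This proves (1) with the constants $\kappa$ and $\eta$ of [10].

**Remark 1.** As in [10], the field contains the factors $1/a_i$, so $C$ and $\omega^*$ depend on the amplitudes. For $\omega\ge\max\{\omega^*,C/a\}$, the residuals in (8) and (9) are at most $2a$ and $2\|H\|a^2$. Thus (1) also holds with $\mathcal O$-constants independent of the amplitudes. Maps that have the form (2) only near $\theta^*$, or only to second order, are treated in the Appendix.

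**Remark 2.** The average model used in [10] is $\dot x=KHx-(KH+K_{\rm aw})\psi(\theta^*+x)$. The union of the sets $\mathcal D_\delta$ consists of all initial conditions from which this model keeps $\theta^*+x$ in $\Theta$. In the saturated region the model is not the mean of (3). For instance, where all inputs stay saturated, $y$ is constant and $\langle My\rangle=0$, whereas the model uses the value $H(\operatorname{sat}(\theta^*+x)-\theta^*)$. Example 1 shows that the global stability of the model does not carry over to the closed loop.

## 3 Extremum Seeking Control under Gradient Saturation

The second scheme of [10] leaves the input free and clips the update:

$$\theta=\hat\theta+S(\omega t),\qquad y=Q(\theta),\qquad \dot{\hat\theta}=\operatorname{sat}\big(KM(\omega t)y\big). \tag{10}$$

The saturation levels are now $\overline u_\ell>0$. For given $\eta,\epsilon>0$, the design asks for a symmetric $W>0$, a diagonal $\Upsilon>0$, and matrices $X,Y,Z$ such that, for all $i$ and $\ell$,

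$$\begin{bmatrix}H_iZ+Z^\top H_i+2\eta W&\star&\star\\ W-X^\top+\epsilon H_iZ&-\epsilon(X+X^\top)&\star\\ Y-\Upsilon H_i&-\epsilon\Upsilon H_i&-2\Upsilon\end{bmatrix}<0,\qquad \begin{bmatrix}W&\star\\ (Z-Y)_{(\ell)}&\overline u_\ell^2\end{bmatrix}\ge0. \tag{11}$$

The middle diagonal block makes $X$ invertible, and the gain is $K=ZX^{-1}$.

Theorem 2 of [10] asserts that (11) yields exponential convergence to an $\mathcal O(a+1/\omega)$ neighborhood of $\theta^*$. Example 2 disproves this. We prove the assertion locally under the additional hypothesis

$$\big|K_{(\ell)}M(\tau)\,Q(\theta^*+S(\tau))\big|<\overline u_\ell\qquad\text{for all }\tau\text{ and }\ell. \tag{12}$$

This hypothesis is restrictive. It holds if $Q^*=0$ and the amplitudes are small and of comparable size. It fails for small amplitudes if $Q^*\ne0$.

**Theorem 2.** *Let Assumptions 2 and 3 and the inequalities (11) hold, and fix amplitudes satisfying (12). Then $P=HX^{-\top}WX^{-1}H$ is positive definite. With the corresponding $\kappa$, there are $r,C,\omega^*>0$, depending on the amplitudes, such that for $\omega\ge\omega^*$ and $\|\theta(0)-\theta^*\|\le r$ the closed loop (10) satisfies (8) and*

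$$|y(t)-Q^*|\le\|H\|\Big(\kappa^2e^{-2\eta t}\|\theta(0)-\theta^*\|^2+(a+C/\omega)^2\Big)\qquad(t\ge0).$$

**Proof.** By convexity, the first inequality in (11) holds with $H$ in place of $H_i$. Its upper left block shows that $H$ has trivial kernel, so $P>0$.

Let $A=KH$. For $\xi\ne0$, put $v=X^{-1}H\xi$ and $w=X^{-1}HA\xi$, so that $Xw=HZv$. Evaluating the quadratic form of that inequality at $(v,w,0)$ gives

$$0>2w^\top Wv+2\eta v^\top Wv=\xi^\top(PA+A^\top P+2\eta P)\xi,$$

which is (5).

By (12) and continuity, the clipping in (10) is inactive at every phase when $x$ lies in some ball $\mathcal B=\{\|x\|\le2\delta\}$. There $\bar f(x)=Ax$ by Lemma 1. Lemma 3 gives (8) with $r=\delta/\kappa$. The output bound follows from $|y-Q^*|\le\frac12\|H\|\,\|\theta-\theta^*\|^2$. ∎

## 4 Counterexamples

This section is not needed for the proofs above. It shows that neither the locality in Theorem 1 nor hypothesis (12) in Theorem 2 can simply be dropped. Both examples use $n=2$, $N=1$ and

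$$\theta^*=0,\quad Q^*=1,\quad H=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\quad K=-I,\quad \eta=\tfrac12,\quad(\omega_1',\omega_2')=(1,7).$$

The eigenvalues of $H$ are $1$ and $3$. The frequency ratio is that of the first example in [10], and it meets the non-resonance conditions imposed there.

### 4.1 Example 1: Permanent Input Saturation

Take $P=\Lambda=-Z=I$ and $K_{\rm aw}=Z_{\rm aw}=I+H$. The matrix in (4) is then $\operatorname{diag}(I-2H,-2I)<0$. Let $(\overline\theta_1,\overline\theta_2)=(3,1)$ and $0<a_2=10a_1\le\frac12$. Consider the rectangle

$$\mathcal R=[3+a_1,\,4]\times[1,\,2].$$

For $\xi=(\xi_1,\xi_2)\in\mathcal R$, the first input is saturated at every phase, and

$$y=p\big(\min\{\xi_2+a_2\sin7\tau,\,1\}\big),\qquad p(s)=10-3s+s^2.$$

This function has period $2\pi/7$, so $\langle M_1y\rangle=0$. Put $m=\langle\max\{\xi_2-1+a_2\sin7\tau,\,0\}\rangle$, which increases from $a_2/\pi$ to $1$ as $\xi_2$ runs through $[1,2]$. Then

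$$\bar f_1(\xi)=-3(\xi_1-3)+m,\qquad \bar f_2(\xi)=-\langle M_2y\rangle+(\xi_1-3)-3m.$$

This field points strictly inward on each closed edge of $\mathcal R$.

- **Left edge.** Here $\bar f_1\ge-3a_1+10a_1/\pi>0$.
- **Right edge.** Here $\bar f_1\le-3+1<0$.
- **Top edge.** The output is constant, so $\bar f_2\le1-3<0$.
- **Bottom edge.** We have $y=p(1)$ when $\sin7\tau\ge0$. Otherwise $y\ge p(1)+a_2|\sin7\tau|$, because $p'\le-1$ on $(-\infty,1]$. Hence $-\langle M_2y\rangle\ge\frac12$, and $\bar f_2\ge\frac12-3a_2/\pi>0$.

By continuity, each inward component is at least some $c>0$ on a strip along its edge. Apply (6) with $h$ small. A sample in a strip moves away from that edge by at least $ch-L^2h^2/2>0$. A sample outside the strip moves by at most $Lh$ and cannot reach the edge. Thus $x_k\in\mathcal R$ implies $x_{k+1}\in\mathcal R$.

For all large $\omega$ and all $\theta(0)\in\mathcal R$, it follows that

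$$\|\theta(kh)-\theta^*\|>3,\qquad y(kh)-Q^*=7\qquad\text{for every }k\ge0.$$

The amplitudes can be arbitrarily small, so both conclusions in (1) fail, for example at $\theta(0)=(4,2)$.

### 4.2 Example 2: Instability under Gradient Saturation

Consider (10) with $\overline u_1=\overline u_2=1$ and $a_1=a_2=b>0$. Take

$$W=X=\Upsilon=-Z=I/10,\qquad Y=H/10,\qquad\epsilon=1/4.$$

By Schur complements, the inequalities (11) reduce to

$$\frac{\lambda^2}{2\lambda-1}+\frac{\lambda^2}{2}<8\quad(\lambda=1,3),\qquad \|(I+H)_{(\ell)}\|^2\le10\quad(\ell=1,2).$$

Both hold.

We compute $\bar f(\xi)$ as $b\to0$, with all error terms uniform for bounded $\xi$. Fix a channel $i$ and put

$$\nu=\omega_i',\quad \beta=b/2,\quad s(\tau)=(\sin\tau,\sin7\tau)^\top,\quad q(\tau)=Q(\xi+bs(\tau)),\quad g(\tau)=q(\tau)\sin\nu\tau.$$

Then $f_i=-\operatorname{sat}(g/\beta)$. Since $q\ge1$, we have $\langle\operatorname{sign}g\rangle=0$, and so

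$$\bar f_i=-\langle\operatorname{sat}(g/\beta)-\operatorname{sign}g\rangle.$$

As $b\to0$, $g$ tends to $Q(\xi)\sin\nu\tau$ with all derivatives. The integrand is therefore supported, modulo $2\pi$, on $2\nu$ short intervals around the points $\tau_j=j\pi/\nu$. On each interval, $w=g(\tau)\in[-\beta,\beta]$ is a coordinate, and

$$\Big|\frac{d\tau}{dw}\Big|=\frac1{|g'(\tau_j)|}-\frac{g''(\tau_j)}{|g'(\tau_j)|^3}\,w+c_jw^2+\mathcal O(|w|^3).$$

The function $w/\beta-\operatorname{sign}w$ is odd, and its integral against $w$ over $[-\beta,\beta]$ is $-\beta^2/3$. At $\tau_j$ we have

$$|g'|=\nu q,\qquad g''=2(-1)^j\nu q',\qquad q=Q(\xi)+\mathcal O(b),\qquad q'=b\,s'^\top H\xi+\mathcal O(b^2).$$

Hence the integral over the $j$-th interval is

$$\frac{\beta^2g''(\tau_j)}{3|g'(\tau_j)|^3}+\mathcal O(b^4)=\frac{(-1)^jb^3\,s'(\tau_j)^\top H\xi}{6\nu^2Q(\xi)^3}+\mathcal O(b^4).$$

The sum $\sum_{j=0}^{2\nu-1}(-1)^js'(\tau_j)^\top$ equals $(2,14)$ for $\nu=1$ and $(0,98)$ for $\nu=7$. Consequently,

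$$\bar f(\xi)=\frac{b^3}{6\pi Q(\xi)^3}J\xi+\mathcal O(b^4),\qquad J=-\begin{bmatrix}1&7\\0&1\end{bmatrix}H=\begin{bmatrix}5&-13\\1&-2\end{bmatrix}. \tag{13}$$

Clipping has created a seventh harmonic in the first channel, which picks up the dither of the second. The resulting matrix is unstable. Indeed, the positive definite form $V(\xi)=\xi_1^2-7\xi_1\xi_2+13\xi_2^2$ satisfies $\nabla V(\xi)^\top J\xi=3V(\xi)$.

Fix any $\theta(0)\ne0$ and put $V_0=V(\theta(0))$. By (13), for every small $b$ there is $c>0$ such that $\nabla V^\top\bar f\ge c$ on a compact neighborhood of the ellipse $\{V=V_0\}$. Let $h$ be small. For a sample in this neighborhood, (6) gives

$$V(x_{k+1})-V(x_k)\ge ch-\mathcal O(h^2)>0.$$

A sample outside the neighborhood cannot reach the ellipse in one period, because $\|f\|\le\sqrt2$. Thus $V(\theta(kh))\ge V_0$ for all $k$.

It follows that $\limsup_{t\to\infty}\|\theta(t)-\theta^*\|$ stays bounded away from zero as $\omega\to\infty$ and then $a\to0$. This contradicts the conclusion of [10, Theorem 2] at every initial condition other than $\theta^*$.

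## 5 Conclusion

The local convergence theorem for ESC with input saturation follows, with its original constants, from the demodulation identity, a one-period estimate and an induction. Only the upper left block of the design LMI is used. The same lemmas give local convergence under gradient saturation when the update is not clipped at the optimum. The examples show that the LMIs alone guarantee neither recovery from input saturation nor stability under persistent clipping. A natural next step is to derive design conditions for those regimes from the exact mean field $\bar f$.

## Appendix: Locally Quadratic Maps

If $Q$ has the form (2) only on an open neighborhood $\mathcal U$ of $\theta^*$, the proof of Theorem 1 applies with $\Theta$ replaced by an open ball about $\theta^*$ whose closure lies in $\Theta\cap\mathcal U$. The distance $1$ in Lemma 2 is then replaced by a smaller positive number.

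Suppose now that $Q$ is only of class $C^2$ near $\theta^*$, with value $Q^*$, zero gradient and Hessian $H$ there. Keep Assumptions 1–3 and (4), and assume $a\le\mu\min_i|a_i|$ for a fixed $\mu$. We show that (1) still holds locally.

Let $R(v)=Q(\theta^*+v)-Q^*-\frac12v^\top Hv$, so that $\nabla R(v)=o(\|v\|)$. We have $\langle M\rangle=0$ and $\|M\|\,\|S\|\le2\mu\sqrt n$. Hence, as $(x,a)\to0$, Lemma 1 gives

$$\bar f(x)-KHx=K\big\langle M\,[R(x+S)-R(x)]\big\rangle=o(\|x\|+a).$$

Choose $\gamma\in(0,\eta]$ so that (5) holds with $\eta+\gamma$ in place of $\eta$. Then choose $r>0$ so small that, for $\|x\|_P\le r$ and $a\le r$, the saturation is inactive and

$$\|\bar f(x)-KHx\|_P\le\gamma(\|x\|_P+a).$$

For $\|x_k\|_P\le r$ and small $h$, estimate (6) and estimate (7) with rate $\eta+\gamma$ yield

$$\|x_{k+1}\|_P\le(1-\eta h)\|x_k\|_P+\eta h\,(a+L^2h/\eta).$$

If $\|x_0\|_P\le r$ and $a+L^2h/\eta\le r$, induction shows that all samples satisfy $\|x_k\|_P\le r$ and

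$$\|x_k\|_P\le e^{-\eta kh}\|x_0\|_P+a+L^2h/\eta.$$

Comparing $x(t)$ with the next sample gives (8) with $2a$ in place of $a$. The output estimate in (1) follows from $Q(\theta)-Q^*=\mathcal O(\|\theta-\theta^*\|^2)$. For smooth maps, local results of this kind are classically obtained from the averaging theorem [6, Theorem 10.4].
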